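# Optimal Probabilistic Planning with Clear Preferences When Outcomes Must Be Remembered

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially-known environment often has to act on something it observed earlier. The PPCP planner of Likhachev and Stentz replaces planning in the belief space by searches in the underlying environment, but its optimality theorem requires an optimal policy that never uses a hidden variable twice. We replace this condition by a budget that can be chosen for every problem. The model is that of PPCP: a deterministic environment, perfect sensing, at most one hidden variable per action, independence, and clear preferences. There are $m$ variables, each with at most a fixed number $d$ of values.

Suppose some optimal policy meets at most $k$ non-preferred outcomes, and at any moment may still reuse at most $w$ preferred and $r$ non-preferred ones. Our planner, which also searches only the underlying environment, then finds an optimal plan in time $N^{1+o(1)}$ times a polynomial in the input length, for an explicit count $N$. Under the PPCP condition $N=2^m$, and it is still $2^{m+o(m)}$ when $o(m)$ outcomes must be remembered. An anytime version needs no knowledge of the budget. Under the Strong Exponential Time Hypothesis, the exponent of $N$ cannot be lowered for any regularly varying budget with $k\ge4$ and $k+w\to\infty$.

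## Introduction

Robots and route planners rarely have complete maps. A passage may be obstructed or a road congested, and the agent finds out only by trying or looking. Minimizing expected cost then requires reasoning about what the agent will know at each point. This is PSPACE-hard even when the only unknowns are independently blocked edges (Fried et al. 2013).

Likhachev and Stentz (2006) observed that the best value of each unknown can often be named in advance. Their algorithm, PPCP (Probabilistic Planning with Clear Preferences), uses this to plan by a series of small deterministic searches. The searches stay small because they forget preferred outcomes. The main guarantee, Theorem 5 of that paper, is that PPCP is optimal if some optimal policy never takes two actions that depend on the same hidden variable. We call this the *PPCP condition*. It excludes even a policy that looks at a bridge and later crosses it.

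We present a planner, R-PPCP (PPCP with Records), that decides what to remember as part of planning. Its searches remain in the underlying environment. Within the model of PPCP, and for fixed $d$, it finds an optimal plan in time $N^{1+o(1)}$ times a polynomial. The following table gives special cases of $N$.

| Property of some optimal policy | $N$ |
|---|---|
| PPCP condition | $2^m$ |
| $o(m)$ outcomes needed at a time | $2^{m+o(m)}$ |
| no preferred outcome is reused | $d^m$ |
| $k$ and $w$ are constants | $O(m^{k+w})$ |
| no restriction | $(d+1)^m$ |

The first and last rows can be reached by standard dynamic programs. Our contribution is the guarantee for all budgets, together with a matching conditional lower bound. For $d\ge3$, the natural idea of storing exactly the needed outcomes does not attain this bound. The planner gains an exponential factor by also storing some outcomes that it does not need.

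## The Motivating Problem

A robot stands on a ridge above a bridge that is closed with probability $1/L$, where $L\ge4$. It has three actions:

- take a safe road to the goal, at cost $L$;
- descend to the bridge and continue to the goal, at cost $1$ if the bridge is open and $L^2$ otherwise;
- look at the bridge and stay on the ridge, at cost $1$.

An open bridge is clearly preferred. The optimal policy looks first, descends if the bridge is open, and takes the road otherwise. Its expected cost is $3-1/L$.

Every policy that uses the bridge variable at most once costs at least $L$. So does the policy of PPCP, because a path returned by its search never revisits a position and therefore never begins with looking. Remembering one outcome removes this unbounded loss. With many unknowns, the difficulty is to determine which outcomes to remember, and for how long.

## Notations and Assumptions

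There is a finite set $\mathcal S$ of positions, including $s_{\rm start}$ and $s_{\rm goal}$. Each position has finitely many actions, and execution ends at the goal. There are $m\ge1$ hidden variables $h_1,\dots,h_m$, all initially unknown. Each takes at most $d$ values, all with positive probability. Throughout, $d\ge2$ is fixed. The instance is listed explicitly with rational data, and $|I|$ denotes its length. The next three assumptions are those of PPCP.

**One variable per action, sensed perfectly.** An *uncontrolled* action has a fixed successor and a fixed positive cost. Every other action is *controlled* by one variable $h_i$. If $h_i=y$, the action leads to a position $s_y$ at cost $c_y>0$ and reveals $y$. A variable keeps its value forever and may control many actions.

**Independence.** The variables are independent. A belief state $X$ therefore consists of a position $S(X)$ and, for each variable, its value or the symbol $u$ (unknown). We write $v^*(X)$ for the minimum expected cost of reaching the goal, and assume $v^*(X_{\rm start})<\infty$.

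**Clear preferences.** Each variable has a given preferred value $b$. Whenever an action at $X$ is controlled by an unknown variable, its successor belief states $X_y$ satisfy
$$c_b+v^*(X_b)\le c_y+v^*(X_y)\quad\text{for all }y. \tag{1}$$

A *policy* $\pi$ maps belief states to actions and reaches the goal with probability one. Its expected cost from $X$ is $v^\pi(X)$. Since the belief space is finite and costs are positive, some policy is optimal even among history-dependent strategies.

We say that $\pi$ *respects the preferences* if (1) holds, with $v^\pi$ in place of $v^*$, for the actions it takes at the states it reaches. An optimal policy does so, because $v^\pi=v^*$ at those states.

**Budgets.** A variable is *live* at $X$ under $\pi$ if it is known at $X$ and some execution of $\pi$ from $X$ takes an action controlled by it. For $k,w,r\in\{0,\dots,m\}$, a policy is *within budget* $(k,w,r)$ if, at every belief state it reaches,

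- at most $k$ variables are known to have non-preferred values;
- at most $w$ live variables have preferred values;
- at most $r$ live variables have non-preferred values.

The PPCP condition says exactly that some optimal policy is within budget $(m,0,0)$. Every policy is within budget $(m,m,m)$. With $0^0=1$, define
$$B(n,l)=\sum_{i\le l}\binom ni(d-2)^i,\qquad
N=\sum_{j\le k}\binom mj\,B(j,r)\sum_{i\le w}\binom{m-j}{i}. \tag{2}$$

## Algorithm

We first describe planning over an arbitrary set of records. We then choose a set that is small but sufficient for optimality.

### Planning with Records via Repeated Searches

A *record* is a string $R$ of length $m$. Each entry $R_i$ is one of the following:

- a value of $h_i$, meaning that this value was observed;
- $*$, meaning that some non-preferred value was observed;
- $u$, meaning that $h_i$ is unknown, or was observed to be $b$ and then forgotten.

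Let $J(R)$ be the set of indices whose entry is $*$ or a non-preferred value. Let $K(R)\subseteq J(R)$ be those whose value is written. We write $R[i\leftarrow y]$ for $R$ with entry $i$ replaced by $y$. The indices are split once and for all into $\nu=\max(1,\lceil\sqrt k\,\rceil)$ *blocks*, each of size at most $\lceil m/\nu\rceil\le2m/\nu$.

A record defines a deterministic graph $G_R$ on $\mathcal S$. Its edges are the uncontrolled actions and the actions whose variable has a value written in $R$, with the outcome given by that value.

A *subproblem* is a triple $(t,s,R)$, where the counter $t$ limits further changes of record. The planner keeps an estimate $v(t,s,R)$ of its cost. A solution to a subproblem follows a path in $G_R$ from $s$ to some $s'$ and then takes one of four kinds of *exit*.

**Stop.** This is available if $s'=s_{\rm goal}$, at price $0$.

**Sense.** Take an action at $s'$ controlled by some $h_i$ with $R_i=u$. With $q_y=c_y+v(t-1,s_y,R[i\leftarrow y])$, the price is
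$$\sum_y P(h_i=y)\max(q_y,q_b). \tag{3}$$
The maximum is borrowed from the backup of PPCP. It keeps the price valid when $h_i$ was forgotten rather than unknown.

**Forget.** Choose $i$ with $R_i=b$. The price is $v(t-1,s',R[i\leftarrow u])$.

**Rewrite.** Choose a block $\beta$ and a set $K\subseteq J(R)\cap\beta$. Entries of $J(R)\cap\beta$ outside $K$ become $*$. Each $*$ inside $K$ is filled with a non-preferred value, and all other entries are kept. The price is the largest $v(t-1,s',R')$ over all records $R'$ obtainable in this way.

Rewriting can bring back a value that was erased. The planner assumes the worst filling. During execution, the agent fills in the values it actually observed.

Given a set $\mathcal R$ of permitted records, put $V(t,s,R)=\infty$ if $t<0$ or $R\notin\mathcal R$. Such subproblems count as solved from the outset, with $v=\infty$. Otherwise put
$$V(t,s,R)=\min_{s',\ \text{exits at }s'}\big(\operatorname{dist}_{G_R}(s,s')+\text{price of the exit}\big), \tag{4}$$
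where prices are computed from $V$.

The planner in Figure 1 evaluates (4) only where its current best solution leads. The other estimates start at zero. They may instead start at the distance to the goal in the graph containing all outcomes of all actions, which is a lower bound on $V$ by induction on $t$.

ComputePath minimizes (4) using the current estimates. It is a single shortest-path search on $\mathcal S$, in which the cheapest exit at each position serves as a terminal cost.

```
1  procedure Solve(t, s, R)
2    loop
3      (cost, path, exit) = ComputePath(t, s, R);
4      if cost = ∞ or all subproblems in the price of exit are solved
5        v(t, s, R) = cost; store path and exit;
6        mark (t, s, R) solved; return;
7      call Solve on each unsolved subproblem in the price of exit;

8  procedure Main(k, w, r)
9    build the covers of Lemma 1;  T = m(w + ν + 2);
10   Solve(T, s_start, u…u);
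11   return v(T, s_start, u…u) and the stored paths and exits;
```
*Figure 1: R-PPCP*

The stored paths and exits form the *plan*. The agent follows the path of its current subproblem, takes the exit, and moves to the subproblem that agrees with its observations.

### Scaling Down the Set of Records

Writing down exactly the live values requires separate records for every possible live set. A somewhat larger set has more value assignments, but it can serve many live sets at once. The following lemma balances these two effects.

**Lemma 1.** *For $0\le l\le n$, one can construct in time $8^n(n+1)^{O(1)}$ a family $\mathcal C(n,l)$ of subsets of $\{1,\dots,n\}$ such that every set of size at most $l$ is contained in a member, and*
$$\sum_{K\in\mathcal C(n,l)}(d-1)^{|K|}\le(n+1)^2B(n,l).$$

For a set $A$ of indices, $\mathcal C(A,l)$ denotes the cover $\mathcal C(|A|,l)$ transferred to $A$ in increasing order. Only sizes $n\le\min(k,2m/\nu)$ are needed.

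A record $R$ is *basic* if $|J(R)|\le k$, at most $w$ entries equal $b$, and there are *quotas* $0\le l_\beta\le|J(R)\cap\beta|$ with
$$\sum_\beta l_\beta\le r,\qquad K(R)\cap\beta\in\mathcal C(J(R)\cap\beta,\,l_\beta)\quad\text{for every block }\beta.$$
The set $\mathcal R$ consists of the basic records and all records $R[i\leftarrow y]$ with $R$ basic, $R_i=u$, and $y$ a value of $h_i$.

The blocks limit the cost of moving between records. With one global cover, there could be too many rewrites to price. With blocks, a large change is made in a few small steps.

**Theoretical Properties.** All statements are under the assumptions above, and their proofs are in the appendix. The first two theorems hold for every budget, whether or not it suits the problem.

**Theorem 1.** *R-PPCP terminates and returns $V(T,s_{\rm start},u\dots u)$. If this value is finite, the plan always reaches the goal, and its expected cost is at most this value.*

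**Theorem 2.** *R-PPCP runs in time*
$$N\cdot2^{O(\sqrt k\log(k+2))}\,|I|^{O(1)}\ \le\ N^{1+o(1)}|I|^{O(1)}.$$

The next theorem is our extension of the optimality theorem of PPCP.

**Theorem 3.** *The value returned by R-PPCP is at most the expected cost of every policy that is within budget $(k,w,r)$ and respects the preferences. In particular, if some optimal policy is within the budget, then the returned plan is optimal and the returned value is $v^*(X_{\rm start})$.*

The budget need not be known. The *anytime version* runs all $(m+1)^3$ budgets in order of increasing $N$ and retains the plan with the least returned value.

**Corollary 1.** *On every instance, the anytime version terminates with an optimal plan. It holds an optimal plan from time $N_*^{1+o(1)}|I|^{O(1)}$ onward, where $N_*$ is the least $N$ over the budgets that contain an optimal policy.*

## Example

In the motivating problem, the optimal policy is within budget $(1,1,0)$. With the record "open", the descent is an edge of cost $1$, so the ridge has value $1$. With the record "closed", the ridge has value $L$. With the record $u$, formula (3) prices looking at
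$$(1-1/L)\cdot2+(1/L)(1+L)=3-1/L,$$
which is the optimum.

To see the effect of covers, let $d=3$. Consider a block with seven non-preferred outcomes, two of them live. Writing all seven values takes $2^7=128$ records. Writing exactly the live pair takes $\binom72\cdot2^2=84$. The seven lines of the Fano plane cover all pairs, so writing the three values on a line takes only $7\cdot2^3=56$.

The saving becomes exponential. For $d=3$ and budget $(m,0,\lfloor m/10\rfloor)$, writing all non-preferred values gives growth rate $3$ per variable. Writing only the live ones gives about $2.77$, while R-PPCP has rate about $2.58$.

There is also a gain under the PPCP condition itself. Consider a corridor of $m$ moves whose costs depend on distinct $d$-valued variables. PPCP, as given by Likhachev and Stentz (2006), must assign an action to each of the $d^{m-1}$ belief states before the last move. Each of its searches treats only one of them. By Theorem 2, R-PPCP with budget $(m,0,0)$ never needs more than $2^{m+o(m)}|I|^{O(1)}$ time.

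## Worst-Case Study

We have not evaluated the planner experimentally. Instead, we show that its worst-case dependence on the budget is essentially the best possible.

The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$ (Impagliazzo & Paturi 2001). All algorithms here are deterministic.

Call a budget $(k(m),w(m),r(m))$ *regular* if it is computable in time polynomial in $m$ and each component changes by at most a constant from $m$ to $m+1$.

**Theorem 4.** *Assume SETH. Fix $d\ge2$, $\varepsilon>0$, and a regular budget with $k+w\to\infty$ and with $k\ge4$ for large $m$. No algorithm finds an optimal first action in time $N^{1-\varepsilon}|I|^{O(1)}$ on all instances that have an optimal policy within this budget. This holds even for acyclic environments in which every execution takes at most one action controlled by an already known variable.*

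Thus the base $2$ is optimal under the PPCP condition. If just one reuse per execution is allowed, the optimal base becomes $d+1$. This is why budgets count the outcomes that *may* be reused, rather than those that are reused on a single execution.

The theorem also explains why the anytime version keeps running after it has found an optimal plan.

**Corollary 2.** *Assume SETH and fix $\varepsilon>0$. No algorithm that returns an optimal first action on all instances can halt in time $(d+1)^{(1-\varepsilon)m}|I|^{O(1)}$ on all instances satisfying the PPCP condition.*

The hard instances are directed and let one variable control many actions. Their length is bounded by an arbitrarily small power of $N$, but need not be polynomial in $m$. We do not claim these lower bounds for grid navigation.

## Related Work

Planning with fixed hidden variables and perfect sensing is a special case of deterministic POMDPs (Bonet 2009). It is closely related to the Canadian traveller problem (Papadimitriou & Yannakakis 1991; Fried et al. 2013). Optimal planners such as PAO* (Ferguson, Stentz, & Thrun 2004) work with full belief states. Earlier work has bounded the number of blockages (Bar-Noy & Schieber 1991), of branch points (Meuleau & Smith 2003), or of controller states (Meuleau et al. 1999).

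The closest work is PPCP (Likhachev & Stentz 2006; 2009), from which we take the model, the forgetting of preferred outcomes, and the maximum in (3). Its authors already suggest adding the last few observations to the position, which enlarges each search. R-PPCP can retain observations of any age without enlarging the search graph. FAST-PPCP (Chatterjee, Kusnur, & Likhachev 2021) reduces the number of searches by accepting bounded suboptimality. Our aim is exact optimality with a tight worst-case bound.

Several of our tools are known. Solving only the subproblems of the current best solution is the principle of AO* (Nilsson 1980), and dynamic programming over subsets goes back to Held and Karp (1962). Lemma 1 uses greedy covering (Lovász 1975). Similar families speed up exact algorithms in (Fomin et al. 2019; Koivisto & Röyskö 2020). The lower bound encodes groups of Boolean variables as in (Lokshtanov, Marx, & Saurabh 2011). It enforces truthful reports with the scoring rule of Brier (1950), as is done in rational proofs (Azar & Micali 2012).

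## Appendix: Proofs

### Proof of Lemma 1

Put $q=d-1$. The terms $\binom xi(q-1)^i$, for $0\le i\le x$, sum to $q^x$. A largest term occurs at the binomial mode $\mu(x)=\lfloor(x+1)(q-1)/q\rfloor$. We have $\mu(0)=0$, $\mu(x)\le x$, and $\mu(x+1)-\mu(x)\in\{0,1\}$.

If $\mu(n)\le l$, take the whole set as the only member. Its weight is $q^n\le(n+1)B(n,l)$.

Otherwise choose $x<n$ with $\mu(x)=l$. Then $x\ge l$ and
$$q^x\le(n+1)\binom xl(q-1)^l.$$
A uniformly random $x$-set contains a given $l$-set with probability $\rho=\binom xl/\binom nl$. Hence, at each step, some $x$-set covers at least a $\rho$ fraction of the uncovered $l$-sets.

There are at most $2^n$ such $l$-sets, so greedy selection ends after at most $n/\rho+1\le(n+1)/\rho$ steps. The total weight is at most $(n+1)^2\binom nl(q-1)^l$. Smaller sets are covered because they extend to $l$-sets. There are at most $2^n$ steps, and each examines at most $4^n$ pairs of sets. ∎

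### Proof of Theorem 1

Recursive calls decrease $t$. Each non-final pass through the loop solves all subproblems of an exit that previously had an unsolved one. Hence Solve terminates, and the number of searches made directly by one call is at most one more than its number of exits.

We maintain that $v\le V$ everywhere, with equality at solved subproblems. Prices are monotone in the estimates, so the cost on line 3 is at most $V(t,s,R)$. If this cost is infinite, equality follows. If all subproblems of the chosen exit are solved, the cost is one of the candidates in (4), and equality again follows.

Call a record *truthful* if its entries have their stated meanings for the agent's observations so far. We show by induction on $t$ that an agent at a solved subproblem with a truthful record and finite value reaches the goal at expected cost at most that value.

The stored path is executed exactly as in $G_R$. All subproblems in the price of the stored exit are solved and have finite value. There are four cases.

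- Stopping costs nothing.
- Forgetting, or rewriting with the observed values, gives a truthful record whose value is at most the price.
- Sensing a variable that is really unknown gives outcome $y$ with probability $P(h_i=y)$, by independence. The new record is truthful, so the expected remaining cost is at most $\sum_yP(h_i=y)q_y$. This is at most (3).
- Sensing a forgotten variable gives outcome $b$. The new record is truthful, so the expected remaining cost is at most $q_b$. This is also at most (3).

The initial record is truthful, which completes the proof. ∎

### Proof of Theorem 2

*Work per subproblem.* With the covers and subproblems stored in search trees, lookups and tests of membership in $\mathcal R$ take polynomial time. Let $\Lambda$ be the product of all input denominators. A finite value with counter $t$ has denominator dividing $\Lambda^{t+1}$, and is at most $(t+1)|\mathcal S|$ times the largest cost. So arithmetic also takes polynomial time.

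At a given position, the number of pairs consisting of a rewrite of block $\beta$ and a filling is at most
$$\sum_{K\subseteq J(R)\cap\beta}(d-1)^{|K|}=d^{|J(R)\cap\beta|}.$$
Put $E(R)=\sum_\beta d^{|J(R)\cap\beta|}$. Up to polynomial factors, $E(R)$ bounds both the number of searches for a subproblem and the time for one search, including pricing.

Each basic record gives rise to at most $md+1$ members of $\mathcal R$, and their values of $E$ are at most $d$ times its own. There are polynomially many pairs $(t,s)$. Since $E(R)^2\le\nu\sum_\beta d^{2|J(R)\cap\beta|}$, the total time in Solve is at most a polynomial times
$$\sum_{R\text{ basic}}\ \sum_\beta d^{2|J(R)\cap\beta|}. \tag{5}$$

*Counting records.* Fix a set $J$ of size $j\le k$. There are at most $(k+1)^\nu$ quota vectors. Each satisfies
$$\prod_\beta B(|J\cap\beta|,l_\beta)\le B(j,r).$$
Indeed, $B(n,l)$ counts the strings in $\{0,\dots,d-2\}^n$ with at most $l$ nonzero entries, and concatenation is injective. By Lemma 1, the number of basic records with $J(R)=J$ is therefore at most
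$$(k+1)^{3\nu}B(j,r)\sum_{i\le w}\binom{m-j}i.$$

This bound depends on $J$ only through $j$, so we may average over a uniformly random $j$-set $J$. Using $P(U\subseteq J)\le(j/m)^{|U|}$ and $|\beta|\le2m/\nu$, we get
$$\mathbb E\,d^{2|J\cap\beta|}=\sum_{U\subseteq\beta}(d^2-1)^{|U|}P(U\subseteq J)\le\Big(1+\frac{d^2k}m\Big)^{|\beta|}\le e^{2d^2\sqrt k}.$$
Thus (5) is at most $\nu(k+1)^{3\nu}e^{2d^2\sqrt k}N$.

*Building the covers.* Let $1\le n\le\min(k,2m/\nu)$. If $\nu\ge16$, then $8^n\le(m/n)^n\le\binom mn\le N$. Otherwise $n\le k\le225$, and the construction takes constant time.

Finally, $N\ge2^k$, so the factor $2^{O(\sqrt k\log(k+2))}$ is $N^{o(1)}$. ∎

### Proof of Theorem 3

Let $\pi$ be within the budget and respect the preferences. Let $X$ be a state it reaches. Say that a record $R$ *fits* $X$ if

- $J(R)$ is the set of variables known at $X$ to be non-preferred;
- $R_i=u$ for every variable unknown at $X$;
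- $R_i$ is the observed value for every variable live at $X$.

Say that $R$ *fits $X$ well* if it is also basic, with quotas $l_\beta$ that are at least the numbers of live non-preferred variables in the blocks. Put $\Delta=w+\nu+2$.

**Claim.** *If $X$ has $n$ unknown variables, $R$ fits $X$ well, and $t\ge n\Delta$, then $V(t,S(X),R)\le v^\pi(X)$.*

We use induction on $n$. Follow $\pi$ from $X$ until it reaches the goal or a state $X'$ where its action is controlled by an unknown variable $h_i$. This stretch is deterministic and finite. Every variable used along it is live at $X$, so the stretch is a walk in $G_R$ of the same cost. If it ends at the goal, the stop exit proves the claim. This includes the case $n=0$.

Otherwise, use the sense exit for the action of $\pi$ at $X'$. Fix an outcome $y$, and let $Y$ be the resulting belief state. Every variable live at $Y$, other than $h_i$, was live at $X$. Hence $R[i\leftarrow y]$ fits $Y$, and it belongs to $\mathcal R$.

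Let $l'_\beta$ be the number of live non-preferred variables of $Y$ in block $\beta$, and let $\beta_0$ be the block containing $i$. Then $l'_\beta\le l_\beta$ for all $\beta\ne\beta_0$, and also for $\beta_0$ if $y=b$. Put $J=J(R[i\leftarrow y])$. Without moving, take the following exits in order.

1. Forget each entry $b$, other than entry $i$, whose variable is not live at $Y$.
2. Rewrite each block $\beta\ne\beta_0$, using a member of $\mathcal C(J\cap\beta,l'_\beta)$ that contains its live non-preferred variables.
3. Rewrite $\beta_0$ in the same way.
4. If $y=b$ and $h_i$ is not live at $Y$, forget entry $i$.

These are at most $w+\nu+1=\Delta-1$ exits. The following statements hold for every choice of fillings.

First, every record obtained fits $Y$. No exit changes $J$, a live entry, or the entry of an unknown variable.

Second, the final record fits $Y$ well. Its entries $b$ are exactly the live preferred variables, and it has quotas $l'_\beta$. The budget of $\pi$ at $Y$ makes it basic.

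Third, every earlier record lies in $\mathcal R$. During steps 1 and 2, the current record is $R^\circ[i\leftarrow y]$, where $R^\circ$ results from applying the same operations to $R$. These operations only remove entries $b$ and replace quotas by no larger ones, so $R^\circ$ is basic. If $y=b$, the same holds after step 3. If $y\ne b$, step 3 produces the final record.

At the final record the counter is at least $t-\Delta\ge(n-1)\Delta$, so the induction hypothesis bounds its value by $v^\pi(Y)$. This holds for all fillings. Applying (4) backwards along the exits gives
$$V(t-1,S(Y),R[i\leftarrow y])\le v^\pi(Y).$$

Write $Y_y$ for the successor under outcome $y$. Since $\pi$ respects the preferences, the price (3) is at most
$$\sum_yP(h_i=y)\max\big(c_y+v^\pi(Y_y),\ c_b+v^\pi(Y_b)\big)=v^\pi(X').$$
Adding the cost of the stretch proves the claim.

The record $u\dots u$ fits $X_{\rm start}$ well, and $T=m\Delta$. This proves the first assertion of the theorem. If $\pi$ is optimal, Theorem 1 gives
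$$v^*(X_{\rm start})\le\text{cost of the plan}\le\text{returned value}\le v^*(X_{\rm start}).\qquad∎$$

### Proof of Corollary 1

Every finite returned value bounds the cost of its own plan, and so is at least $v^*(X_{\rm start})$. A budget containing an optimal policy returns exactly this number, and $(m,m,m)$ is such a budget. After the first such run, the retained plan is always optimal. Up to that point there are at most $(m+1)^3$ runs, each with $N\le N_*$. Theorem 2 gives the time bound. ∎

### Proof of Theorem 4

Suppose an algorithm runs in time $O(N^{1-\varepsilon}|I|^\alpha)$, where we may assume $\varepsilon<1\le\alpha$. Fix $\kappa$ and an integer $g\ge2\alpha\kappa/\varepsilon$. Put $D=\binom g\kappa$ and $\lambda=\lceil\sqrt m\,\rceil$. We will decide $\kappa$-CNF satisfiability by encoding an assignment in the agent's knowledge.

**Step 1: codewords.** Use the alphabet $\{u,0,\dots,d-1\}$, with $b=d-1$. By (2), $N$ counts the strings of length $m$ with

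- at most $k$ symbols in $\{0,\dots,d-2\}$;
- at most $w$ symbols equal to $b$;
- at most $r$ symbols in $\{1,\dots,d-2\}$.

Since $N\ge\binom mj$ for every $j\le\max(k,w)$, and $k+w\to\infty$, we have $m=N^{o(1)}$.

For large $m$, put $m_1=m-D-2\lambda$, and let $F$ be the set of strings of length $m_1$ obeying the same three limits. We use the following form of Shearer's inequality (Chung et al. 1986). If every coordinate lies in exactly $x$ of the index sets $A_1,A_2,\dots$, then any finite set $W$ of strings satisfies $|W|^x\le\prod_j|W_{A_j}|$, where $W_A$ is its projection to $A$. Applied to the $m$ cyclic intervals of length $m_1$, it gives
$$|F|\ge N^{m_1/m}=N^{1-o(1)}.$$

Let $e=(e_\sigma)$ be a most common vector of symbol counts in $F$. Its multinomial coefficient $M(e)$ is at least $|F|/(m+1)^{d+1}$. Put
$$e'_\sigma=\max\big(0,\lfloor(e_\sigma-4)/g\rfloor\big),\qquad m'=\sum_\sigma e'_\sigma.$$
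Let $Z$ be the set of strings of length $m'$ with counts $e'$. We call them *codewords*.

Any $g$ codewords together obey the three limits. Moreover, they contain at most $k-4$ non-preferred symbols: either they contain none, or $ge'_\sigma\le e_\sigma-4$ for some non-preferred $\sigma$. Padding with $u$ shows that $|Z|^g\le N$.

For the reverse bound, note that $0\le e_\sigma-ge'_\sigma\le g+3$. Adding one symbol multiplies a multinomial coefficient by at most $m$, so $M(e)\le m^{O(1)}M(ge')$. Let $H$ be the entropy of $e'/m'$. The standard bounds on type classes (Cover & Thomas 2006, Theorem 11.1.3) give $M(ge')\le2^{gm'H}$ and $|Z|\ge2^{m'H}/(m+1)^{d+1}$. Therefore
$$N^{1-o(1)}\le|Z|^g\le N. \tag{6}$$

Given a formula with $n$ variables, choose the least sufficiently large $m$ with $|Z|\ge2^{\lceil n/g\rceil}$. By regularity, deleting the last symbol and resetting $O(1)$ symbols to $u$ turns a string counted by $N(m)$ into one counted by $N(m-1)$. Hence $N(m)\le m^{O(1)}N(m-1)$. Minimality and (6) now give
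$$N\le2^{(1+o(1))n}. \tag{7}$$
Split the Boolean variables into $g$ groups of size at most $\lceil n/g\rceil$. For each group, fix a surjection from $Z$ onto its assignments.

**Step 2: the instance.** Each group receives $m'$ hidden *data variables*. These take the value $0$ with probability $1-1/d$, and each value in $\{1,\dots,d-1\}$ with probability $1/(d(d-1))$. Define $\theta(y)=2y$ and $\theta(u)=1$. These are distinct integers, and $\theta(u)=\mathbb E\,\theta(h_i)$.

We also need uniform random *draws*. A draw among $x$ options uses $x-1$ fresh binary variables, called coins, in succession. Coin $j$ is non-preferred with probability $1/(x-j+1)$. In that case option $j$ is selected, the draw ends, and the agent pays a *toll*. A preferred outcome costs $1$. If all coins are preferred, option $x$ is selected.

There will be one draw among $D$ options and two among $\lambda$ options. Since $gm'\le m_1$, at most $m$ variables are used. Unused variables bring the total to $m$. Execution has two stages.

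*Collection.* For each group in turn, the agent chooses a codeword $z$, at cost $1$. It must then test the data variables with $z_i\ne u$, in nondecreasing order of $z_i$. The outcome $z_i$ costs $1$ and lets it continue. Any other outcome leads straight to the goal, at cost $1$ if the outcome is $b$ and at a toll otherwise. Once a group is complete, the position no longer stores $z$.

*Checking.* If all groups are completed, the following happens.

1. A set $\Gamma$ of $\kappa$ groups is drawn.
2. The agent announces a codeword for each group in $\Gamma$, at cost $1$. It pays an additional $\eta=1/(2\lambda^2)$ if the encoded assignments falsify a clause whose variables all lie in these groups.
3. Two draws select one of $\lambda^2$ slots. Of these, $\kappa m'$ correspond to the data variables of $\Gamma$, and the rest are empty.
4. A last action leads to the goal. If the slot belongs to $h_i$ and the announced symbol for it is $\sigma\ne0$, this action is controlled by $h_i$ and costs
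$$4d^2+\theta(\sigma)^2-2\theta(\sigma)\theta(h_i)>0. \tag{8}$$
If $\sigma=0$ or the slot is empty, the action is uncontrolled and costs $4d^2$. For $\sigma=0$ this agrees with (8).

Every execution follows a subsequence of one fixed list of $O(m)$ steps: choices, tests, coins, the announcement, and the last action. Define the tolls backwards along this list. The toll of a step is $2$ plus the sum of the largest costs of all later steps. A toll thus depends only on the step, and has $O(m)$ bits.

The environment is acyclic, and only the last action can use a known variable. If different outcomes are required to lead to different positions, route each through a private position and split its cost in half.

**Step 3: clear preferences.** At a coin, or at a test with target $b$, outcome $b$ together with any continuation costs less than the toll paid by every other outcome. At a test with another target, outcome $b$ ends the execution at cost $1$, and every other outcome costs more in total. Finally, (8) decreases in $h_i$. Hence (1) holds at every belief state.

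**Step 4: the optimal cost.** All codewords have the same symbol counts, so the sequence of test targets does not depend on the agent's choices. Neither do the expected cost of collection, the probability $p>0$ of completing it, or the expected cost of the draws.

On completion, the agent's knowledge of the data variables is exactly the $g$ chosen codewords. If its knowledge of $h_i$ is the symbol $\tau_i$ and it announces $\sigma_i$, the expected last cost for that slot is
$$4d^2-\theta(\tau_i)^2+\big(\theta(\sigma_i)-\theta(\tau_i)\big)^2.$$
The sum of $\theta(\tau_i)^2$ over a group is the same for every codeword. Hence every policy has expected cost
$$C_0+p\,\mathbb E_\Gamma\Big[\eta\,\mathbf 1(\text{the announcement falsifies a clause})+\lambda^{-2}\sum_i\big(\theta(\sigma_i)-\theta(\tau_i)\big)^2\Big].$$
Here $i$ ranges over the data variables of $\Gamma$. The number $C_0$ is independent of the policy and computable in time polynomial in $m$.

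A false announcement adds at least $\lambda^{-2}>\eta$ inside the bracket, so optimal policies announce truthfully. If the formula is satisfiable, the optimum is $C_0$. Otherwise, every choice of codewords falsifies some clause, and that clause lies within at least one of the $D$ sets $\Gamma$. The optimum is then at least $C_0+p\eta/D$.

Add an uncontrolled *bypass* from the start to the goal, of cost $C_0+p\eta/(2D)$. It is the unique optimal first action if the formula is unsatisfiable, and it is not optimal otherwise.

**Step 5: the budget.** The bypass uses no variable. A truthful policy sees at most $k-4$ non-preferred outcomes in successful tests. In addition, it sees at most one in a failed test, or at most four in the three draws and the last action.

Coins are never reused. A truthful policy also never reuses a data variable known to equal $0$. Its live variables therefore correspond to symbols $1,\dots,d-1$ of the chosen codewords. At most $w$ of these are preferred and at most $r$ are not. In both cases an optimal policy is within the budget.

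**Step 6: the running time.** Apart from polynomially bounded counters, a position stores at most $\kappa$ codewords. By (6),
$$|I|\le|Z|^\kappa m^{O(1)}\le N^{\kappa/g+o(1)},$$
and the instance can be built within the same bound. The assumed algorithm therefore decides the formula in total time $N^{1-\varepsilon/2+o(1)}$. By (7), this is $O(2^{(1-\varepsilon/3)n})$. Since $\kappa$ was arbitrary, SETH fails. ∎

### Proof of Corollary 2

Use the construction with $k=w=r=m$, so that $N=(d+1)^m$. If the formula is unsatisfiable, the bypass is optimal and the PPCP condition holds. Run the algorithm for its claimed time, and answer "unsatisfiable" exactly when it has returned the bypass. This decides the formula within the time bound of Step 6, contradicting SETH. ∎
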